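# When Is High Demand Good News? Monotone Priors for the Non-Parametric Inventory Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, in two settings, the priors under which a Bayesian firm with no fixed ordering cost always stocks at least as much after higher demand. When demand takes finitely many values and the prior has a positive, twice continuously differentiable density, we give a necessary and sufficient condition on that density. Dirichlet priors meet it with equality. In the second setting the demand density on [0,1] is proportional to a prior guess times the exponential of a continuous process, which has exponential moments and positive continuous finite-dimensional densities. The property then holds for every guess if and only if the process is a time-changed Brownian motion with drift, reweighted by a log-convex function of its endpoint. We also show that any prior with the property and with full support learns every distribution supported in a compact subset of (0,1). Under the basic Brownian prior, the expected discounted loss after $n$ observations is $O(n^{-1/2})$ for every distribution on [0,1], with or without fixed costs.

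## I. INTRODUCTION

Since Scarf [1959] and Karlin [1960], Bayesian inventory theory has sought two conclusions. A firm should eventually stock as if it knew the distribution of demand, and along the way it should stock more when demand has been higher. The purpose of this paper is to find out which beliefs deliver the second conclusion, and to show how it is related to the first.

The classical sufficient condition is that the possible demand distributions form a one-parameter family ordered by likelihood ratio (see also Whitt [1979] and Milgrom [1981]). Fahmy, Pereira, Proschan and Shaked [1982] and Bikhchandani, Segal and Sharma [1992] study related orderings of posteriors. A firm committed to a one-parameter family cannot learn a distribution outside it.

Larson, Olson and Sharma [2001], hereafter LOS, obtained both conclusions without a parametric restriction by using the Dirichlet process of Ferguson [1973]. They also pointed out its drawbacks. It assigns probability zero to continuous distributions, and it does not smooth: an observation says nothing special about nearby demand levels. The obvious repair is to replace the point mass added at each observation by a fixed absolutely continuous kernel. This is compatible with Bayes' rule only in a histogram model (Sariev and Savov [2024, Theorem 3.10]). Can a non-parametric prior smooth beliefs and still give both conclusions?

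This paper shows that it can, and that within a broad class the form of the smoothing is forced. Call a prior *monotone* if raising a past observation raises the forecast distribution in the sense of first-order stochastic dominance. Our main result is that, under the regularity conditions of Section II, a logistic prior is monotone for every prior guess exactly when its log-density is Brownian, up to a drift, a change of clock and a reweighting of the endpoint. No Gaussian or Markov assumption is made. We know of no earlier published characterization of monotone non-parametric priors, nor of an earlier monotone example with full support that is concentrated on continuous densities.

Section II describes the priors. Section III allows a fixed ordering cost and treats convergence. Monotonicity and full support alone imply that the firm learns any distribution whose support avoids the endpoints of the demand interval. For the Brownian prior we remove that restriction and give a bound that holds at every history.

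Section IV contains the characterizations, for the case of no fixed cost. The first covers priors with a positive smooth density when demand has finitely many values. The second is the Brownian characterization. The third shows that for Gaussian processes with full support a single prior guess decides the matter, so that the usual smoothing priors are never monotone. Section V concludes, and the proofs are collected in the Appendix.

## II. MONOTONE PRIORS AND LOGISTIC PRIORS

Demand lies in $\Omega=[0,1]$, except in Theorem 4.2, where $\Omega$ is a finite subset of $[0,1]$. We identify a distribution with its distribution function and write $\mu\phi=\int\phi\,d\mu$. For measures of equal mass, $\mu\preceq\mu'$ means that $\mu\phi\le\mu'\phi$ for all nondecreasing $\phi$. Distance is measured by
$$\|F-F'\|=\int_0^1|F(y)-F'(y)|\,dy .$$

The firm believes that $F$ is drawn from a prior and that demands are independent draws from $F$. After the history $\omega^n=(\omega_1,\dots,\omega_n)$, its *forecast* is $\hat F_n=E[F\mid\omega^n]$. The empirical distribution is $\Gamma_n$ and the true distribution is $F^*$. A prior has *full support* if it gives positive probability to every nonempty weakly open set of distributions.

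**Definition.** A prior is *monotone* if, for every $n$, the forecast $\hat F_n$ is nondecreasing under $\preceq$ in each $\omega_i$.

A version of the forecast is taken to be fixed at every history. For the priors below it is the one given by Bayes' formula. The Dirichlet process with parameter $\alpha$ is monotone, since its forecast is proportional to $\alpha+\sum_i\delta_{\omega_i}$.

Let $W$ be a random continuous function on $[0,1]$ with $W(0)=0$ and $E\exp(t\max|W|)<\infty$ for all $t$. Let $Q$ be a distribution, called the *prior guess*. The *logistic prior* is the law of
$$F(dy)=g(y)\,Q(dy),\qquad g=e^{W}/Q(e^{W}).$$
For Gaussian $W$ this construction is due to Leonard [1978] and Lenk [1988].

A *grid* is a set $0=y_0<\dots<y_d=1$. We call $W$ *nondegenerate* if its increments on every grid have a continuous, strictly positive density on $\mathbb R^d$.

For a finite measure $\alpha$, let $E_\alpha$ denote expectation after reweighting the law of $W$ by $\exp\{\alpha(\log g)\}$, and put $F_\alpha=E_\alpha F$.

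**Fact 1.** *Observing $\omega$ changes $\alpha$ to $\alpha+\delta_\omega$. The forecast $F_\alpha$ is weakly continuous in $(Q,\alpha)$.*

The first statement is Bayes' rule. The second follows by dominated convergence, because $|\log g|\le 2\max|W|$. Thus the state of beliefs is a finite measure, updated exactly as in LOS.

The *Brownian prior* has $W=\sigma B$, where $B$ is standard Brownian motion, $\sigma>0$, and $Q$ is uniform. It has full support, and its draws have positive continuous densities. We write $\hat f_n$ for the density of its forecast.

## III. OPTIMAL INVENTORY POLICIES UNDER LEARNING

The inventory model is that of LOS. Delivery is immediate, demand is observed, and shortages are backlogged. The fixed and unit ordering costs are $K\ge0$ and $c\ge0$. The holding and penalty costs are $h>0$ and $p>c$, and the discount factor is $\beta\in(0,1)$. Put $L(z,\omega)=h(z-\omega)^++p(\omega-z)^+$. With $T$ periods remaining and $V_0=0$,
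$$G_T(z,\omega^n)=cz+\int\big\{L(z,\omega)+\beta V_{T-1}(z-\omega,(\omega^n,\omega))\big\}\,d\hat F_n(\omega),$$
$$V_T(x,\omega^n)=\min_{z\ge x}\big\{K1_{\{z>x\}}-cx+G_T(z,\omega^n)\big\}.$$
The case $T=\infty$ is the increasing limit. As in LOS, the argument of Scarf [1960] yields an optimal history-dependent $(s,S)$ policy.

Let $G_T^*$ and $V_T^*$ be the corresponding functions when $F^*$ is known. The *loss* $R_T(x,\omega^n)$ is the expected cost of following the Bayesian policy from $(x,\omega^n)$ when demands are in fact drawn from $F^*$, less $V_T^*(x)$. Write $E^*$ for expectation under $F^*$ and $\hat E$ for expectation under the firm's successive forecasts.

**LEMMA 3.1.** *Let $\ell=\max(h,p)/(1-\beta)$ and*
$$e_n=\ell\sum_{j\ge0}\beta^j\,\hat E\big[\|\hat F_{n+j}-F^*\|\ \big|\ \omega^n\big].$$
*For all $x$ and $T\le\infty$,*
$$|V_T(x,\omega^n)-V_T^*(x)|\le e_n,\qquad R_T(x,\omega^n)\le2\sum_{j\ge0}\beta^jE^*[e_{n+j}\mid\omega^n].$$

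Full support does not by itself make forecasts converge to the truth (Freedman [1963], Diaconis and Freedman [1986]). The usual remedies are a tail-free prior or a Kullback–Leibler condition relating the prior to $F^*$ (Schwartz [1965]). Monotonicity is a third.

**THEOREM 3.2.** *Let the prior be monotone and have full support. It need not be logistic.*

*(i) For every compact interval $I\subset(0,1)$, $\ \sup_{\omega^n\in I^n}\|\hat F_n-\Gamma_n\|\to0$.*

*(ii) If $F^*$ is supported in a compact subset of $(0,1)$, then for any $K\ge0$, almost surely under $F^*$, $V_T(x,\omega^n)\to V_T^*(x)$ and $R_T(x,\omega^n)\to0$, uniformly in $x$ and $T\le\infty$.*

The two conclusions that LOS prove separately are therefore linked: the property behind their comparative dynamics also produces convergence. For the Brownian prior much more is true.

**THEOREM 3.3.** *Under the Brownian prior the following hold.*

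*(i) At every history, $(n+1)\hat F_{n+1}=n\hat F_n+\kappa$ for some probability measure $\kappa$.*

*(ii) At every history with $n\ge1$, and for every $y\in[0,1]$,*
$$|\hat F_n(y)-\Gamma_n(y)|\le\frac1{2n}+\frac1\sigma\sqrt{\frac{2\hat f_n(y)}{n}},\qquad\text{and so}\qquad\|\hat F_n-\Gamma_n\|\le\frac1{2n}+\frac1\sigma\sqrt{\frac2n}.$$

*(iii) If $F^*$ has any density $f^*$, then $\int|\hat f_n-f^*|\to0$ almost surely.*

*(iv) There is a constant $C$, depending only on $h,p,\beta,\sigma$, such that $E^*R_T(x,\omega^n)\le C/\sqrt n$ for every $F^*$ on $[0,1]$ and all $K\ge0$, $x$, $n\ge1$ and $T\le\infty$.*

Part (i) is Dirichlet updating with the point mass replaced by a density. It escapes the restriction of Sariev and Savov because $\kappa$ depends on the history.

Consistency of logistic Gaussian priors is known under conditions on the true density (Tokdar and Ghosh [2007], van der Vaart and van Zanten [2008]). Parts (ii) and (iv) do not require a true density, and (iii) places no condition on it. Bialek, Callan and Strong [1996] studied this prior through a differential equation for the posterior mode. The proof of (ii) shows that the exact forecast obeys the integrated form of their equation up to a bounded error.

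## IV. COMPARATIVE DYNAMICS

Throughout this section $K=0$. LOS note that their comparative results fail otherwise. Let $S_T(\omega^n)$ be the smallest minimizer of $G_T(\cdot,\omega^n)$. The first lemma extends their argument to general priors and adds a converse.

**LEMMA 4.1.** *$S_T(\omega^n)$ is nondecreasing in each past demand, for all $n$, all $T\le\infty$ and all cost parameters, if and only if the prior is monotone.*

Suppose first that $\Omega=\{y_0<\dots<y_d\}$, with probabilities $q_0,\dots,q_d>0$. For $1\le i\le d$ put
$$X_i=q_i+\dots+q_d,\qquad \xi_i=\log(q_i/q_{i-1}).$$
Either $X$ or $\xi$ determines $q$. If $\pi$ is the prior density of $\xi$, define
$$b_i(X)=\frac{\partial\log\pi}{\partial\xi_i},$$
expressed as a function of $X$.

**THEOREM 4.2.** *Let $\pi$ be strictly positive and twice continuously differentiable on $\mathbb R^d$. The prior is monotone if and only if*
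$$\frac{\partial b_i}{\partial X_k}\ge0\quad\text{everywhere, for all }k\ne i.\tag{4.1}$$

The quantity $b_i$ measures the lasting pull of the prior. In a large sample with empirical tail probabilities $X$, the forecast of the $i$th tail is $X_i+b_i(X)/n+o(1/n)$. The theorem says that a condition on this first correction controls the exact forecast at every sample size.

Condition (4.1) is preserved when densities are multiplied. It holds when the $\xi_i$ are independent with log-concave densities. For a Dirichlet prior, $\pi\propto\prod q_k^{\alpha_k}$ and
$$b_i=\sum_{k\ge i}\alpha_k-\alpha(\Omega)X_i,$$
so every inequality in (4.1) is an equality.

The comparative dynamics of the Dirichlet prior are thus on a knife edge. If $d\ge2$, multiplying its density by $e^\chi$ destroys them for *every* nonzero smooth $\chi$ of compact support. Indeed, $\partial\chi/\partial\xi_i$ would have to be nondecreasing along each line in the $X_k$ direction while vanishing near both ends, and this forces $\chi=0$.

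The main result concerns continuous demand.

**THEOREM 4.3.** *Let $W$ be nondegenerate. The following are equivalent.*

*(a) The logistic prior is monotone for every guess $Q$ with a positive continuous density.*

*(b) There are a continuous function $m$ and a continuous strictly increasing function $\tau$, both zero at $0$, and a convex function $\Psi:\mathbb R\to\mathbb R$, such that the law of $W$ has density $e^{\Psi(W(1))}$ with respect to the law of*
$$y\mapsto m(y)+B(\tau(y)).$$

*(c) For every guess $Q$, $\ \alpha\preceq\alpha'$ implies $F_\alpha\preceq F_{\alpha'}$.*

*When these conditions hold, $\alpha\preceq\alpha'$ implies that the order-up-to level under $\alpha'$ is at least that under $\alpha$, for every horizon and every common history.*

The last statement is the counterpart of Theorem 4.2 of LOS. In particular, the Brownian prior is monotone.

The class in (b) contains $W=m+B\circ\tau+Z\tau$ for any independent $Z$ with all exponential moments. In that case $e^\Psi$ is a mixture of exponentials, by the Cameron–Martin formula. Without the Brownian term this is a one-parameter exponential family of the kind studied by Scarf [1959].

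Every process in (b) has positive quadratic variation on every interval. Hence no nondegenerate $W$ with continuously differentiable paths, or with paths that are Hölder of order above $1/2$, satisfies (a).

One might suspect that the necessity of (b) depends on extreme guesses or freak histories. For Gaussian priors it does not.

**THEOREM 4.4.** *Let $W$ be Gaussian, with full support among the continuous functions vanishing at $0$. Fix one guess $Q$ with a positive continuous density. The logistic prior is monotone if and only if*
$$\operatorname{Cov}(W(y),W(y'))=\tau(\min(y,y'))+\gamma\,\tau(y)\tau(y')\tag{4.2}$$
*for some $\gamma\ge0$ and some $\tau$ as in Theorem 4.3.*

*If (4.2) fails, the firm assigns positive probability to the following event. For every sufficiently large $n$ there are two values of $\omega_{n+1}$, and a choice of costs, for which the higher demand gives a strictly lower $S_1$.*

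This excludes the squared-exponential and Matérn covariances, including the Ornstein–Uhlenbeck process. It also excludes integrated Brownian motion and fractional Brownian motion with index other than $1/2$.

## V. CONCLUDING REMARKS

A firm need not believe that demand is discrete in order to learn an arbitrary distribution and respond monotonically to what it sees. Among nondegenerate logistic priors, however, requiring this response for every prior guess leaves only Brownian beliefs.

Several questions remain. We do not know whether one guess suffices in Theorem 4.3 when $W$ is not Gaussian, or whether the endpoint restriction in Theorem 3.2 can be dropped. We have also assumed that all demand is observed. Finally, the characterizations are statements about forecasts, so they may be useful in the search and bandit problems where the Dirichlet process has been used.

## VI. APPENDIX: PROOFS

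We use four standard results.

**(R1)** If a positive density on $\mathbb R^k$ is log-supermodular, then nondecreasing functions have nonnegative covariance under it (the FKG inequality; see Karlin and Rinott [1980]).

**(R2)** Under a density $e^{-U}$ with positive definite Hessian $U''$, $\operatorname{Var}\Phi\le E[\nabla\Phi\cdot(U'')^{-1}\nabla\Phi]$ (Brascamp and Lieb [1976]).

**(R3)** Let $\rho$ be a positive $C^2$ probability density on $\mathbb R^d$. Let $M$ be a smooth field of positive definite matrices with $\int|M|\rho<\infty$. From almost every starting point, the diffusion with generator $\rho^{-1}\operatorname{div}(\rho M\nabla)$ does not explode, and its time averages of bounded functions converge almost surely to their means under $\rho$. See Fukushima, Oshima and Takeda [2011, Sections 1.6 and 4.7]. Their recurrence criterion holds because smooth cutoffs at radius $R$ tend to one and have energy $O(R^{-2})$.

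**(R4)** A continuous process that starts at zero and has independent increments is Gaussian, with continuous mean and variance (Kallenberg [2002, Theorem 13.4]).

We also use three observations about logistic priors.

*Reduction to grids.* Rounding down to a grid preserves $\preceq$. Any $Q$ is a weak limit of guesses with positive weights $w_k$ on finer and finer grids. By Fact 1, inequalities between forecasts need only be proved when $Q$ has this form and $\alpha$ has masses $\alpha_k$ on the same grid.

*Gamma randomization.* Let $n=\alpha(\Omega)>0$. Under $E_\alpha$, let $\Lambda$ be independent of $W$ and gamma distributed with shape $n$ and unit scale. Put $\theta=\log(\Lambda g)$. If the increments of $W$ on the grid have density $\pi$, then $\theta_k=\theta(y_k)$ have joint density proportional to
$$\pi(\theta_1-\theta_0,\dots,\theta_d-\theta_{d-1})\,\exp\sum_k(\alpha_k\theta_k-w_ke^{\theta_k}).\tag{A.1}$$
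To check this, change variables to the increments and $\Lambda=\sum w_ke^{\theta_k}$. In particular, $E_\alpha[w_ke^{\theta_k}]=nF_\alpha(\{y_k\})$.

*Gaussian integration by parts.* For Gaussian $W$ and a finite signed measure $\nu$, put $\mathcal C\nu(y)=\operatorname{Cov}(\nu W,W(y))$. The derivative of $\alpha(\log g)$ in a direction $\phi$ is $\alpha\phi-\alpha(\Omega)F\phi$. Hence
$$E_\alpha[\nu W]-E[\nu W]=\alpha(\mathcal C\nu)-\alpha(\Omega)\,F_\alpha(\mathcal C\nu).\tag{A.2}$$

**Proof of Lemma 3.1.** Placing the same order at two inventory levels shows by induction that $V_T^*$ is $\ell$-Lipschitz. So is $\omega\mapsto L(z,\omega)+\beta V^*_{T-1}(z-\omega)$. If the first claim holds for $T-1$, then
$$|G_T-G_T^*|\le\ell\|\hat F_n-F^*\|+\beta\hat E[e_{n+1}\mid\omega^n]=e_n .$$
Minimizing gives the claim for $T$, and both bounds pass to $T=\infty$.

The decision taken after $n+j$ observations is therefore within $2e_{n+j}$ of the minimum in the functional equation for $F^*$. Summing these discounted errors gives the second claim. When $T=\infty$, the terminal term may be dropped because $V^*_\infty\ge0$. //

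**Proof of Theorem 3.2.** (i) Partition $[0,1]$ into $k$ intervals of length $1/k$, with $k$ so large that $I$ misses the first and the last. Let $q$ be the vector of their probabilities under $F$. The law of $q$ has full support in the simplex, since $q$ is weakly continuous at distributions carried by the midpoints.

Given $\omega^n\in I^n$, let $A$ be the set of histories whose $i$th entry lies, for every $i$, in the interval just above that of $\omega_i$. This set has positive probability. Averaging the monotonicity inequality over it gives
$$\hat F_n(\cdot\mid\omega^n)\preceq E[F\mid A].$$

We next use the uniform consistency of multinomial posteriors (compare Diaconis and Freedman [1990]). Let $\nu$ be the vector of interval frequencies shared by the histories in $A$. Conditioning on $A$ reweights the law of $q$ by $\prod_j(q_j/\nu_j)^{n\nu_j}$.

By Pinsker's inequality, this weight is at most $e^{-n\varepsilon^2/2}$ where $|q-\nu|_1\ge\varepsilon$. It is at least $(1-\eta)^n$ on the set $\{q:q\ge(1-\eta)\nu\}$. That set contains a ball of the simplex whose radius does not depend on $\nu$. By compactness and full support, its probability is bounded below uniformly in $\nu$.

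Choosing $\eta>0$ with $1-\eta>e^{-\varepsilon^2/2}$ shows that $E[\,|q-\nu|_1\mid A]\to0$ uniformly. Therefore $\|E[F\mid A]-\Gamma_n\|\le2/k+o(1)$.

Shifting down one interval gives a lower bound for $\hat F_n$ with the same property. Hence $\|\hat F_n-\Gamma_n\|\le4/k+o(1)$, uniformly on $I^n$. Let $k\to\infty$.

(ii) Choose compact intervals $I_0\subset I_1\subset\cdots$ in $(0,1)$, each interior to the next, with $F^*(I_0)=1$. By (i), after a long history in $I_j$ the forecast gives probability $o(1)$ to the complement of $I_{j+1}$, uniformly in the history.

Thus, for fixed $j$ and uniformly over $\omega^n\in I_0^n$, the firm assigns probability $1-o(1)$ to the next $j$ demands all lying in $I_j$. Since $\|\Gamma_{n+j}-\Gamma_n\|\le j/n$, part (i) and dominated convergence over $j$ give
$$e_n\le\frac{\ell}{1-\beta}\|\Gamma_n-F^*\|+o(1)$$
uniformly on $I_0^n$. Apply this to $e_n$ and $e_{n+j}$ in Lemma 3.1, and use the Glivenko–Cantelli theorem. //

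**Proof of Theorem 3.3.** (i) We show that $(n+1)F_{\alpha+\nu}-nF_\alpha$ is a probability measure whenever $\alpha(\Omega)=n$ and $\nu$ is a probability measure. Its mass is one and the case $n=0$ is trivial, so it suffices to prove nonnegativity on a grid with $n>0$.

For Brownian increments the density (A.1) is log-supermodular. Adding $\nu$ multiplies it by the nondecreasing function $\exp\sum\nu_k\theta_k$. By (R1), this cannot lower the mean of $w_ke^{\theta_k}$. That mean changes from $nF_\alpha(\{y_k\})$ to $(n+1)F_{\alpha+\nu}(\{y_k\})$.

(ii) Put $D_\alpha(z)=\alpha(\Omega)F_\alpha(z)-\alpha([0,z])$. For $y<y'$, equation (A.2) with $\nu=\delta_{y'}-\delta_y$ reads
$$E_\alpha[W(y')-W(y)]=\sigma^2\int_y^{y'}D_\alpha(z)\,dz .$$
Now let $\alpha=\sum\delta_{\omega_i}$, $D=D_\alpha=n(\hat F_n-\Gamma_n)$ and $f=\hat f_n$. Set $\alpha_t=\alpha+(1-t)\delta_y+t\delta_{y'}$. Differentiating $\log E\exp\{\alpha_t(\log g)\}$ in $t$ gives
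$$\log\frac{f(y')}{f(y)}=\int_0^1E_{\alpha_t}[W(y')-W(y)]\,dt=\sigma^2\int_0^1\!\!\int_y^{y'}D_{\alpha_t}(z)\,dz\,dt .$$
By the statement proved in (i), $D_{\alpha_t}(z)-D(z)\in[t-1,t]$ for $y\le z<y'$. Hence $\log f$ is Lipschitz, and almost everywhere
$$\big|(\log f)'-\sigma^2D\big|\le\sigma^2/2.\tag{A.3}$$

The function $D$ is right-continuous and has derivative $nf$ apart from finitely many downward jumps. Also $D(0)\le0=D(1)$.

Suppose $D(y)>1/2$, and put $u=D-1/2$. Since $D$ has no upward jumps, there is $a<y$ with $u(a)=0$ and $u>0$ on $(a,y]$. On that interval (A.3) gives $f'\ge\sigma^2uf$, and jumps only reduce $u^2$. Therefore
$$\tfrac12u(y)^2\le\int_a^y u\,nf\le\frac{n}{\sigma^2}\big(f(y)-f(a)\big)\le\frac{nf(y)}{\sigma^2}.$$

If $D(y)<-1/2$, put $u=-D-1/2$. There is $a>y$ with $u(a-)=0$ and $u>0$ on $[y,a)$. On that interval $-f'\ge\sigma^2uf$, so
$$\tfrac12u(y)^2\le\int_y^a u\,nf\le \frac{nf(y)}{\sigma^2}.$$
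This proves the pointwise bound. The integrated bound follows from $\int\sqrt f\le1$.

(iii) By (i), changing one observation changes $\hat f_n$ by at most $2/n$ in $L^1$.

Martingale convergence and Scheffé's lemma show that $E\int|\hat f_n-f|\to0$ under sampling from $f$, for prior-almost every density $f$. These $f$ are dense in $L^1$ among all densities, because Wiener measure has full support.

Couple samples from such an $f$ and from $f^*$ so that each pair differs with probability $\frac12\int|f-f^*|$. This gives
$$\limsup_n E^*\!\int|\hat f_n-f^*|\le2\int|f-f^*|,$$
so the expectation tends to zero. By the bounded differences inequality (McDiarmid [1989]), $\int|\hat f_n-f^*|$ exceeds its mean by $\varepsilon$ with probability at most $e^{-n\varepsilon^2/2}$. The Borel–Cantelli lemma completes the argument.

(iv) By (ii), every continuation of $\omega^n$ satisfies
$$\|\hat F_{n+j}-F^*\|\le\frac{1/2+\sqrt2/\sigma}{\sqrt n}+\frac jn+\|\Gamma_n-F^*\|.$$
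Also $E^*\|\Gamma_n-F^*\|\le1/(2\sqrt n)$. Substitute these bounds in Lemma 3.1. //

**Proof of Lemma 4.1.** When $c=0$, $S_1$ is the lower $p/(h+p)$ quantile of $\hat F_n$. Ordering all these quantiles is equivalent to $\preceq$, which proves necessity.

For sufficiency we follow LOS. The functions $G_T$ and $V_T$ are convex in inventory. Their right derivatives satisfy $V_T'=-c+(G_T')^+$ and
$$G_T'(z,\omega^n)=c-p+\int\big\{(h+p)1_{\{\omega\le z\}}+\beta V'_{T-1}(z-\omega,(\omega^n,\omega))\big\}\,d\hat F_n(\omega).$$
Suppose $V'_{T-1}$ is nonincreasing in the history. The integrand is then nonincreasing in $\omega^n$ and, by convexity, in $\omega$. Monotonicity of the forecast makes $G_T'$, and hence $V_T'$, nonincreasing in the history.

Thus $G_T(z',\omega^n)-G_T(z,\omega^n)$ is nonincreasing in $\omega^n$ whenever $z<z'$. This property passes to $T=\infty$ and orders the smallest minimizers. //

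**Proof of Theorem 4.2.** Direct differentiation gives
$$\frac{\partial\log q_k}{\partial\xi_i}=1_{\{k\ge i\}}-X_i,\qquad\frac{\partial X_j}{\partial\xi_i}=a_{ij}(X):=\min(X_i,X_j)-X_iX_j .$$
The inverse matrix $a^{-1}=\partial\xi/\partial X$ is tridiagonal, with
$$\frac{\partial\xi_k}{\partial X_k}=\frac1{q_{k-1}}+\frac1{q_k},\qquad\frac{\partial\xi_{k-1}}{\partial X_k}=-\frac1{q_{k-1}},\qquad\frac{\partial\xi_{k+1}}{\partial X_k}=-\frac1{q_k}.\tag{A.4}$$
For counts $\alpha_k\ge0$ with total $n$, put $A_i=\sum_{k\ge i}\alpha_k$. The posterior density $\rho\propto\pi\prod q_k^{\alpha_k}$ has
$$\frac{\partial\log\rho}{\partial\xi_i}=v_i(X):=b_i(X)+A_i-nX_i .$$

*Necessity.* Let $\mu$ be a positive rational probability vector. Take $\alpha=n\mu$, with $n\to\infty$ through values that give integer counts. Let $\chi(\xi)$ be smooth, compactly supported and equal to one near $\xi(\mu)$. Integration by parts gives
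$$E_\alpha[\partial_i\chi+\chi v_i]=0.$$
The function $\prod q_k^{\mu_k}$ has its unique maximum at $q=\mu$, so the posterior mass outside any neighborhood of $\xi(\mu)$ is exponentially small. It follows that
$$nE_\alpha X_i-A_i\to b_i(X(\mu)).$$
Obtain $\mu'$ by raising $X_k(\mu)$ by a small rational amount, where $k\ne i$. Then $n\mu\preceq n\mu'$, and $A_i$ is unchanged. Monotonicity gives $b_i(X(\mu))\le b_i(X(\mu'))$, and continuity gives (4.1).

*Sufficiency.* We prove that $E_\alpha X\le E_{\alpha'}X$ for all real counts $\alpha\preceq\alpha'$. We represent the two posteriors as stationary laws of Wright–Fisher diffusions and couple them. Order-preserving diffusions are studied by Herbst and Pitt [1991], and the common noise used below is that of Dawson and Li [2012].

By (A.4), multiplying $\pi$ by $e^{-\varepsilon|\xi|^2}$ preserves (4.1). Posterior means converge as $\varepsilon\to0$. We may therefore assume that $\int|a^{-1}|\pi<\infty$.

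On $\mathcal X=\{1>X_1>\dots>X_d>0\}$ consider the generator
$$\sum_{i,j}a_{ij}\frac{\partial^2}{\partial X_i\partial X_j}+\sum_iv_i\frac{\partial}{\partial X_i}=\rho^{-1}\operatorname{div}_\xi(\rho\,a^{-1}\nabla_\xi).$$
Result (R3) applies to it. It also applies to the generator for $\alpha'$, whose drift $v'$ satisfies $v'\ge v$.

Construct a diffusion $(X,Y)$ on $\mathcal X\times\mathcal X$ with drift $(v(X),v'(Y))$. Give any two of its $2d$ coordinates, with current values $s$ and $t$, the covariation rate $2(\min(s,t)-st)$. This is twice the Brownian bridge covariance, so the matrix is continuous and positive semidefinite. A weak solution therefore exists until it leaves all compact sets (Ikeda and Watanabe [1989, Chapter IV]).

Start $X$ and $Y$ at a common point at which (R3) holds for both generators. Each marginal equation has locally Lipschitz coefficients and hence a unique law. So neither marginal explodes, and the pair is defined for all time.

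Let $Z_i=X_i-Y_i$. Then
$$d\langle Z_i\rangle=2(|Z_i|-Z_i^2)\,dt,\qquad\text{so}\qquad\int_0^t1_{\{Z_i>0\}}Z_i^{-1}\,d\langle Z_i\rangle\le2t.$$
The local time of $Z_i$ at zero therefore vanishes (Revuz and Yor [1999, Lemma IX.3.3]).

Stop the pair when either component leaves $\{\min_k q_k\ge\delta\}$. This set is compact, convex and closed under the coordinatewise maximum $\vee$. When $Z_i>0$, the vectors $X$ and $X\vee Y$ have the same $i$th coordinate. So (4.1) gives
$$v_i(X)-v_i'(Y)\le v_i(X\vee Y)-v_i(Y)\le C_\delta\sum_kZ_k^+ .$$
For the stopped process, Tanaka's formula now yields
$$E\sum_iZ_i^+(t)\le d\,C_\delta\int_0^tE\sum_iZ_i^+(s)\,ds .$$
By Gronwall's inequality the left side is zero. Letting $\delta\to0$ gives $X(t)\le Y(t)$ for all $t$. Taking time averages gives $E_\alpha X\le E_{\alpha'}X$. //

**Proof of Theorem 4.3.** *(b) implies (c).* It suffices to work on a grid. Approximate $\Psi$ pointwise by smooth convex functions bounded above by $\Psi+1$, for instance by smoothing maxima of finitely many supporting lines. By dominated convergence we may assume that $\Psi$ is smooth.

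The $\xi_i$ differ from the increments of $W$ by constants. Hence, for suitable constants $m_i$ and $m_*$,
$$b_i=-\frac{\xi_i-m_i}{\tau(y_i)-\tau(y_{i-1})}+\Psi'\Big(\log\frac{X_d}{1-X_1}+m_*\Big).$$
The first term is nondecreasing in $X_k$ for $k\ne i$, by (A.4). The second is nondecreasing in every $X_k$. The sufficiency part of the preceding proof gives (c).

*(c) implies (a)* by Fact 1. The final statement of the theorem follows from the induction in Lemma 4.1, with the measure $\alpha$ in place of the history.

*(a) implies (b).* Fix a grid with $d\ge3$, and let $\pi$ be the density of the increments of $W$.

*Step 1: inequalities for the Hessian of $\log\pi$.* By Fact 1, monotonicity extends to every guess with positive weights $w_k$ on the grid. Under such a guess, $\xi$ has density $\pi(z+\xi)$, where $z_i=\log(w_{i-1}/w_i)$. The vector $z$ ranges over all of $\mathbb R^d$. Define
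$$J_\alpha(z)=\int\pi(z+\xi)\prod_kq_k(\xi)^{\alpha_k}\,d\xi .$$
Changing variables to $z+\xi$ and differentiating gives
$$\partial_i\log J_\alpha=nE_\alpha X_i-A_i.$$
Take $\mu$ and $\mu'$ as in the necessity part of Theorem 4.2. By monotonicity, $J_{n\mu'}/J_{n\mu}$ is nondecreasing in $z_i$.

After normalization, $\prod q_k^{n\mu_k}$ is a probability density that concentrates at $\xi(\mu)$ and tends uniformly to zero outside every neighborhood of that point. So $J_{n\mu}(z)$, divided by a constant that does not depend on $z$, tends to $\pi(z+\xi(\mu))$. Consequently
$$\log\pi(z+\xi(\mu'))-\log\pi(z+\xi(\mu))$$
is nondecreasing in $z_i$.

Let $H_{ij}=\partial_i\partial_j\log\pi$ in the sense of generalized functions, and set $H_{i0}=H_{i,d+1}=0$. Differentiate in $z_i$, divide by the increase in $X_k$, and let $\mu'\to\mu$. By (A.4),
$$\frac{H_{ik}-H_{i,k-1}}{\mu_{k-1}}+\frac{H_{ik}-H_{i,k+1}}{\mu_k}\ge0\qquad(k\ne i).\tag{A.5}$$

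*Step 2: the form of $\pi$.* The ratio $\mu_{k-1}/\mu_k$ can be made arbitrarily large or small. Hence $H_{ik}\ge H_{i,k-1}$ and $H_{ik}\ge H_{i,k+1}$ for $k\ne i$. Each row of $H$ is therefore constant on each side of the diagonal. For $i<k$, symmetry gives
$$H_{ik}=H_{id}=H_{di}=H_{d1}.$$
So all off-diagonal entries equal $H_{1d}$, and $H_{1d}\ge H_{1,d+1}=0$.

For $k\ne l$, choose a third index $j$. Then
$$\partial_kH_{1d}=\partial_kH_{lj}=\partial_lH_{kj}=\partial_lH_{1d}.$$
Thus $H_{1d}$ depends only on the sum of the coordinates. Being nonnegative, it equals $\Psi''$ evaluated at that sum, for a finite convex function $\Psi$. The continuous function $\log\pi(z)-\Psi(\sum z_i)$ has zero mixed derivatives, so
$$\pi(z)=e^{\Psi(z_1+\dots+z_d)}\prod_i\pi_i(z_i)\tag{A.6}$$
for some positive functions $\pi_i$. This form determines $\Psi$ up to an affine function, and any affine change can be absorbed in the $\pi_i$. Subtracting a supporting line, we may take $\Psi\ge0$.

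*Step 3: one $\Psi$ serves all grids.* Reweight the law of $W$ by $e^{-\Psi(W(1))}$ and normalize. By (A.6), the increments on the grid become independent. So do the increments on any coarser grid, and (A.6) holds there with the same $\Psi$. Any two grids have a common refinement. Their functions $\Psi$ therefore agree up to affine terms, and a single $\Psi\ge0$ serves them all.

Under the reweighted law, $W$ is continuous with independent increments. By (R4) it is distributed as $m+B\circ\tau$. The function $\tau$ is strictly increasing because the increments have densities. Absorbing the normalizing constant in $\Psi$ gives (b). //

**Proof of Theorem 4.4.** Full support makes $W$ nondegenerate. If (4.2) holds, then $W$ is distributed as $m+B\circ\tau+Z\tau$ with $Z$ independent and normal, and Theorem 4.3 applies. For the converse we show that monotone updating forces Gaussian regression to preserve monotone data.

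*Step 1: the regression fit.* Let $\mu$ be a distribution, $\lambda>0$, and $u$ a continuous function. Let $r$ be the continuous solution of
$$r=\lambda\,\mathcal C[(u-r)\mu]+\text{constant},\qquad\mu(u-r)=0.\tag{A.7}$$
It exists and is unique. Indeed, on the mean-zero part of $L^2(\mu)$ the equation inverts the identity plus a positive semidefinite operator, and (A.7) then defines $r$ everywhere.

Integrating (A.7) against $(u-r)\mu$ gives $\mu[r(u-r)]\ge0$, and so $\mu[(u-r)^2]\le\max u^2$. As $\mu$ varies, the solutions are therefore bounded and equicontinuous. By uniqueness, $r$ depends continuously on $\mu$, from the weak topology to the uniform norm.

Call $\mu$ *regular* if $r$ is nondecreasing for every $\lambda$ and every continuous nondecreasing $u$. The regular distributions form a weakly closed set.

*Step 2: if every $\mu$ is regular, then (4.2) holds.* Let $\mu$ have positive weights on a grid, and let $a=a(X(\mu))$. Write $\Delta$ for vectors of increments and $\Sigma$ for the covariance matrix of $\Delta W$. The vector of tails of $(u-r)\mu$ is $a(\Delta u-\Delta r)$. So (A.7) gives $\Delta r=\lambda\Sigma a(\Delta u-\Delta r)$, or
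$$\Delta r=(I-\lambda^{-1}a^{-1}H)^{-1}\Delta u,\qquad H=-\Sigma^{-1}.$$
Regularity makes this matrix entrywise nonnegative. Letting $\lambda\to\infty$ shows that $a^{-1}H$ is nonnegative off the diagonal, which is (A.5).

Steps 2 and 3 of the preceding proof now give (b) with a quadratic $\Psi$. Reweighting $m+B\circ\tau$ by the exponential of a convex quadratic in its endpoint gives the covariance (4.2).

*Step 3: almost surely under the firm's beliefs, if the forecast is monotone in $\omega_{n+1}$ for infinitely many $n$, then the realized $F$ is regular.*

Let $\mu=g_*Q$ be the realized distribution. Write $E_n$ for $E_\alpha$ with $\alpha=\sum_{i\le n}\delta_{\omega_i}$. By martingale convergence in $C[0,1]$, almost surely
$$E_ng\to g_*\quad\text{and}\quad E_n[1/g]\to1/g_*\quad\text{uniformly.}$$
Fix such a realization. The norms of the spaces $L^2(\hat F_n)$ are then uniformly equivalent to that of $L^2(\mu)$. Denote their inner products by $\langle\cdot,\cdot\rangle_n$, and define
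$$P_n\phi(y)=(n+1)(F_{\alpha+\delta_y}\phi-F_\alpha\phi).$$
Bayes' rule gives $\langle\chi,P_n\phi\rangle_n=(n+1)\operatorname{Cov}_n(F\chi,F\phi)$. So $P_n$ is self-adjoint and positive semidefinite, and it annihilates constants.

The negative logarithm of (A.1) has Hessian at least $\operatorname{diag}(w_ke^{\theta_k})$. For $n\ge2$ and continuous $\phi_1,\phi_2$, result (R2) therefore gives
$$\operatorname{Var}_nQ(\phi_1\theta-\phi_2e^\theta)\le E_nQ\big[(\phi_1-\phi_2e^\theta)^2e^{-\theta}\big].\tag{A.8}$$
This holds first on grids, and then in general by dominated convergence as in Fact 1.

Taking $\phi_1=0$ and $\hat F_n\phi_2=0$ gives $n(n+1)\operatorname{Var}_n(F\phi_2)\le n\hat F_n(\phi_2^2)$. Hence $0\le P_n\le I$.

Next let $\psi$ be continuous with $\mu\psi=0$, and put $\nu=\psi\mu$. Apply (A.8) with $\phi_1=\psi g_*$ and $\phi_2=\psi/n$. The random variable on the left is $\nu W-(\Lambda/n)F\psi$, and averaging out $\Lambda$ can only reduce its variance. So
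$$n\operatorname{Var}_n(\nu W-F\psi)\le Q\Big[\psi^2\Big(\frac n{n-1}g_*^2E_n[1/g]-2g_*+E_ng\Big)\Big]\to0.\tag{A.9}$$

Put $\phi=\mathcal C\nu$ and $\bar\phi_n=\phi-\hat F_n\phi$. Subtracting (A.2) at $\alpha$ from (A.2) at $\alpha+\delta_y$ gives
$$(I-P_n)\bar\phi_n(y)=E_{\alpha+\delta_y}[\nu W]-E_\alpha[\nu W].$$
Hence $\langle\chi,(I-P_n)\bar\phi_n\rangle_n=\operatorname{Cov}_n(F\chi,\nu W)$ for every $\chi$. By (A.9), the Cauchy–Schwarz inequality and $P_n\le I$,
$$n(I-P_n)\bar\phi_n-P_n\psi\to0\quad\text{in }L^2 .$$
In particular $P_n\phi\to\phi-\mu\phi$.

These functions $\phi$, together with the constants, span a dense subspace of $L^2(\mu)$. Indeed, a function $\chi$ orthogonal to all of them has $\operatorname{Var}((\chi\mu)W)=0$, so $\chi=0$ by full support. Since the $P_n$ are contractions, it follows that $P_n\psi\to\psi$. Therefore
$$n(I-P_n)\bar\phi_n\to\psi .$$

Apply this with $\psi=\lambda(u-r)$. By (A.7), $\phi$ differs from $r$ by a constant, and so
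$$[\lambda+n(I-P_n)](r-\hat F_nr)\to\lambda(u-\mu u).$$
The operator in brackets has an inverse of norm at most $1/\lambda$. Expanding that inverse gives, in $L^2$,
$$r-\mu r=\lim_n\frac\lambda{\lambda+n}\sum_{j\ge0}\Big(\frac n{\lambda+n}\Big)^jP_n^j(u-\mu u).$$
Whenever the forecast is monotone in $\omega_{n+1}$, the operator $P_n$ preserves nondecreasing functions. If this happens infinitely often, then $r$ is nondecreasing whenever $u$ is. This proves Step 3.

Finally, suppose (4.2) fails. By Steps 1 and 2, the distributions that are not regular form a nonempty weakly open set. This set has positive prior probability, because $W$ has full support. By Step 3, almost surely on this event the forecast fails to be monotone in $\omega_{n+1}$ for all large $n$. At each such $n$ some quantile of the forecast is strictly lower after the higher of two demands. That quantile is $S_1$ for $c=0$ and a suitable ratio $p/h$. //
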